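# Optimal Trade-Offs for Learning-Augmented Budgeted Allocation with Traffic Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal guarantees for online budgeted allocation when forecast traffic is interleaved with adversarial spikes, closing the gap left by Esfandiari, Korula and Mirrokni (2015) for general bids. If the forecast supplies a share $\lambda$ of the optimal revenue, the best ratio is $1-(1-\lambda)e^{\lambda-1}$. In contrast to the unweighted case, no algorithm attains this ratio for all $\lambda$ at once. We characterize the nondecreasing ratio curves that are achievable without knowing $\lambda$, and give one algorithm that achieves any of them. In particular, the best spike-free ratio of a $(1-1/e)$-competitive algorithm is $0.9127\ldots$

## 1. Introduction

Learning-augmented algorithms (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018) use learned predictions to improve on worst-case guarantees. A prediction can fail by being wrong, but it can also fail by being incomplete. A model trained on past traffic may describe routine demand well and still miss a surge caused by breaking news. Ideally, an algorithm would obtain the best possible ratio at every level of incompleteness.

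In online budgeted allocation, or AdWords, items arrive one at a time and are assigned irrevocably to bidders with budgets. For small bids and no predictions, the optimal ratio is $1-1/e$ (Mehta et al., 2007). In the *traffic-spike model* of Esfandiari et al. (2015), the algorithm holds a forecast of part of the input, and an adversary inserts arbitrary further items. Guarantees are functions of $\lambda$, the share of the optimal revenue that comes from forecast items. The algorithm is not told $\lambda$.

**Table 1.** Summary of results for general bids. Here $\Gamma(\lambda)=1-(1-\lambda)e^{\lambda-1}$.

| Setting | Achievable | Hardness |
|---|---|---|
| $\lambda$ in a chosen interval $[\ell,u(\ell)]$ | $\Gamma(\lambda)$ (Thm. 3.4) | $\Gamma(\lambda)$ (Esfandiari et al.) |
| Any nondecreasing target curve | Exact characterization (Thms. 4.1, 4.2) | Matching |
| Spike-free ratio, given ratio $R$ always | $C^*(R)$ (Thm. 4.3) | Matching |
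| Ratio $\alpha\Gamma(\lambda)$ for all $\lambda$ | $\alpha=0.93$ (Thm. 4.5) | $\alpha<0.952$ |
| Forecast alone worth at least $\eta\,\mathrm{OPT}$ | $\Lambda(\eta)$ (Thm. 5.1) | Matching |

**Prior results.** Two lines of work are closest to ours. Appendix A.1 covers others.

The first studies this model. Esfandiari et al. (2015) show that no algorithm beats $\Gamma(\lambda)$. They obtain $\lambda+(1-1/e)(1-\lambda)^2$ for unweighted instances, and give a separate algorithm for general bids. Neither guarantee meets their hardness bound. Kumar et al. (2019) attain $\Gamma(\lambda)$ for *unweighted* fractional matching, for all $\lambda$ at once. Their algorithm uses a maximum matching of the forecast that is as balanced as possible. With general bids, balancing costs revenue, and the optimal guarantee remained open.

The second asks for one algorithm that performs well on both random and adversarial inputs. Mirrokni et al. (2012) show that weights create a conflict between these goals. Their results concern the two extremes and do not quantify a partly accurate forecast.

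This leaves the following question: *Which competitive ratios, as functions of the forecast's accuracy, are achievable for budgeted allocation with general bids?*

**Contributions.** All our algorithms reserve budget for the forecast and water-fill the remaining items. This design is due to Esfandiari et al. (2015). We prove that it loses nothing, and we find the optimal reservations.

▶ For every $\ell$, an explicit reservation attains $\Gamma(\lambda)$ throughout an interval $[\ell,u(\ell)]$, with at most quadratic loss outside it (Theorem 3.4). The hardness bound of Esfandiari et al. is therefore tight at every $\lambda$. A single algorithm is optimal for all $\lambda\le0.497$.

▶ A nondecreasing ratio curve is achievable exactly when a certain convex program is feasible for every forecast (Theorem 4.1). The hardest forecasts are fractional knapsacks. For a maximum of finitely many lines, achievability reduces to an inequality that involves no instance (Theorem 4.2).

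▶ We derive the exact consistency-robustness frontier of the model (Theorem 4.3). Robustness $1-1/e$ allows consistency $0.9127\ldots$, and consistency $1$ allows only robustness $1/2$.

▶ We also find the optimal ratio when accuracy is measured by the forecast's stand-alone value, as in Kumar et al. (2019). Ignoring the spikes is optimal exactly when this accuracy is at least $4/5$ (Theorem 5.1).

▶ The achievable continuous curves are the same for i.i.d. forecasts and indivisible small bids (Theorem 6.1).

## 2. Problem Formulation and Preliminaries

**Budgeted allocation with a forecast.** Bidder $j\in[m]$ has budget $w_j>0$, and $W=\sum_jw_j$. Item $i$ has bids $v_{ij}\ge0$. An allocation chooses $y_{ij}\ge0$ with $\sum_jy_{ij}\le1$ and $\sum_iv_{ij}y_{ij}\le w_j$, and earns $\sum_{i,j}v_{ij}y_{ij}$.

A *forecast* consists of the budgets and a finite multiset $S$ of items, both known in advance. An instance $\mathcal I$ consists of $S$ and an unknown finite multiset $T$ of *spikes*. Items arrive in any order, without labels. We write $\mathrm{OPT}$ for the optimal revenue, assumed positive, and $\mathrm{OPT}(S)$ for the optimum of $S$ alone.

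**Assumptions.** As in Esfandiari et al. (2015), the forecast traffic does arrive. We use fractional allocations and deterministic forecasts until Section 6.

**Adversary model.** Our fractional algorithms are deterministic. Our hardness results hold for randomized algorithms against an oblivious adversary.

### 2.1 Preliminaries

**Fill vectors.** An allocation spends a fraction $\beta_j$ of budget $j$ on $S$ and a fraction $\rho_j$ on $T$. Let $P\subseteq[0,1]^m$ be the polytope of vectors $\beta$ obtainable from $S$. We call $(\beta,\rho)$ a *feasible pair* if $\beta\in P$, $\rho\ge0$ and $\beta+\rho\le\mathbf 1$. Define

$$g(s)=1-e^{s-1},\qquad V(x,\rho)=\sum_jw_j\big(x_j+\rho_jg(x_j)\big).$$

For $\rho\in[0,1]^m$, the function $V(\cdot,\rho)$ is concave, and it is nondecreasing on $[0,1]^m$. Also, $\Gamma(s)=s+(1-s)g(s)$ and $\Gamma'(s)=se^{s-1}=\Gamma(s)-g(s)$.

**Algorithm 1: RB$(x)$, reserve and balance.**

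1. Input: a reservation $x\in P$, and an allocation of $S$ with fill vector $x$, called the plan. Set $h\leftarrow x$.
2. If an arriving item has the same bids as an unclaimed item of $S$, claim that item and follow the plan.
3. Otherwise, choose $y\ge0$ to maximize $\sum_jw_j\int_{h_j}^{h_j'}g$, subject to $\sum_jy_j\le1$ and $h_j':=h_j+v_{ij}y_j/w_j\le1$. Allocate according to $y$ and set $h\leftarrow h'$.

Step 3 is the rule of Mehta et al. (2007), started at levels $x$. The next lemma is its standard primal-dual analysis (Buchbinder et al., 2007). Kumar et al. (2019) use such an analysis in the unweighted case.

**Lemma 2.1.** *If some allocation of $\mathcal I$ has fill vectors $(\beta,\rho)$, then RB$(x)$ earns at least $V(x,\rho)$.*

**Minimax theorem.** We use the following form (Sion, 1958). If $\Phi(p,q)$ is continuous, concave in $p$ and convex in $q$ on a product of compact convex sets, then $\max_p\min_q\Phi=\min_q\max_p\Phi$.

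### 2.2 Accuracy of a Forecast

**Definition 2.2 (Share).** The *share* $\lambda(\mathcal I)$ is the largest value of $w\cdot\beta/\mathrm{OPT}$ over optimal allocations.

**Definition 2.3 (Profile).** A *profile* is a nondecreasing function $c:[0,1]\to[0,1]$. An algorithm *achieves* $c$ if $\mathbb E[\mathrm{ALG}]\ge c(\lambda(\mathcal I))\,\mathrm{OPT}$ on every instance.

An algorithm is *$C$-consistent* if its ratio is at least $C$ whenever $T$ is empty. It is *$R$-robust* if its ratio is at least $R$ for every $T$.

## 3. Algorithms with an Estimate of the Share

We first show that Lemma 2.1 cannot be improved, and then optimize the reservation. Full proofs of all statements are in Appendix A.2.

### 3.1 A Hardness Bound for Every Forecast

**Lemma 3.1.** *Fix a forecast, an integer $N\ge1$ and a randomized algorithm. There is $x\in P$ such that, for every $\rho\in[0,1]^m$, some instance $\mathcal I_\rho$ has the following properties.*

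*(a) $\mathbb E[\mathrm{ALG}(\mathcal I_\rho)]\le V(x,\rho)+2W/N$.*

*(b) For every nonzero feasible pair $(\beta,\rho)$, we have $\mathrm{OPT}(\mathcal I_\rho)\ge w\cdot(\beta+\rho)$ and $\lambda(\mathcal I_\rho)\ge\frac{w\cdot\beta}{w\cdot(\beta+\rho)}$.*

*(c) Its total budget is $W$, and its forecast alone has optimum $\mathrm{OPT}(S)$. The instance $\mathcal I_0$ has no spikes.*

*Proof Sketch.* Split each bidder into $N$ copies and send the forecast first. Then run the triangular instance of Karp et al. (1990) on a random $\rho_j$-fraction of the copies of each bidder $j$. ∎

Take one bidder with budget $1$, one forecast item with bid $\lambda$, and $\rho=1-\lambda$. Then $V(x,\rho)\le\Gamma(\lambda)$ on $P=[0,\lambda]$, which recovers the known bound.

**Corollary 3.2** (Esfandiari et al., 2015). *No algorithm has ratio above $\Gamma(\lambda)$ on all instances of share $\lambda$.*

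### 3.2 Optimal Reservations

Let $\psi:[0,1]\to[0,1]$ be continuous and nonincreasing, with $\psi(0)=1$. Write RB$[\psi]$ for Algorithm 1 with the reservation that maximizes the concave function $\sum_jw_j\int_0^{x_j}\psi$ over $P$. One reservation satisfies a whole family of guarantees.

**Lemma 3.3.** *For $\kappa\in[0,1]$, let $a$ and $b$ be the respective minima over $[0,1]$ of*

$$A(s)=s+g(s)-\kappa s\psi(s),\qquad B(s)=s+\kappa(1-s)\psi(s).$$

*Then RB$[\psi]$ has ratio at least $(1-\lambda)a+\lambda b$ on every instance of share $\lambda$.*

For an estimate $\ell\in[0,1)$, put $b_\ell=1-(1-\ell)^2e^{\ell-1}$ and

$$\psi_\ell(s)=\begin{cases}\dfrac{b_\ell-s}{b_\ell(1-s)},&s\le\ell,\\[2ex]\dfrac{\Gamma(\ell)}{b_\ell}\exp\Big(-\displaystyle\int_\ell^s\frac{e^{r-1}}{\Gamma(r)}\,dr\Big),&s\ge\ell.\end{cases}$$

Let $u(\ell)$ be the unique solution of $\psi_\ell(u)=\Gamma(u)$ in $(\ell,1)$. Set $\psi_1\equiv1$ and $u(1)=1$. Numerically, $u(0)\approx0.4973$ and $u(1/2)\approx0.617$.

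**Theorem 3.4.** *For every $\ell\in[0,1]$ and $\sigma\in[\ell,u(\ell)]$, RB$[\psi_\ell]$ has ratio at least $\Gamma(\sigma)+\Gamma'(\sigma)(\lambda-\sigma)$ on every instance of share $\lambda$. In particular, its ratio is at least*

$$\Gamma(\lambda)-\operatorname{dist}\big(\lambda,[\ell,u(\ell)]\big)^2.$$

*Proof Sketch.* For $\kappa=\Gamma(\sigma)/\psi_\ell(\sigma)$, both $A$ and $B$ are minimized at $\sigma$. The requirement $\kappa\le1$ determines where the interval ends. ∎

## 4. Handling an Unknown Share

Given a target profile $c$, consider the problem of finding $x\in P$ such that

$$V(x,\rho)\ \ge\ c\Big(\frac{w\cdot\beta}{w\cdot(\beta+\rho)}\Big)\,w\cdot(\beta+\rho)\quad\text{for all nonzero feasible pairs }(\beta,\rho).\tag{1}$$

This is a convex program in $x$. If $c$ is a maximum of finitely many lines, or a right-continuous step function, a violated constraint can be found with one linear program per line or step.

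**Theorem 4.1.** *For every profile $c$, the following are equivalent.*

1. *Some randomized algorithm achieves $c$.*
2. *Program (1) is feasible for every forecast with a single item.*
3. *Program (1) is feasible for every forecast.*

*When they hold, RB$(x)$ achieves $c$, where $x$ is any solution of (1).*

*Proof Sketch.* Lemmas 2.1 and 3.1 reduce the online problem to (1). If (1) is infeasible, some mixture of its constraints is violated throughout $P$. Replacing $P$ by a suitable half-space preserves the violation. The resulting set is a fractional knapsack polytope, which a single item generates. ∎

For piecewise linear convex profiles, the forecast can be eliminated too. Define

$$\phi_a(x)=\max\{a-g(x),0\},\qquad L_{a,b}(x,y)=x-by-(1-y)\phi_a(x),$$

and let $\Delta_K$ be the probability simplex in $\mathbb R^K$.

**Theorem 4.2.** *Let $0\le a_k\le b_k\le1$ for $k\in[K]$. The profile $\max_k\{(1-\lambda)a_k+\lambda b_k\}$ is achievable if and only if, for every $\mu\in\Delta_K$, there is $t\in\Delta_K$ with*

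$$\sum_k\mu_kL_{a_k,b_k}(t\cdot y,\,y_k)\ge0\qquad\text{for all }y\in[0,1]^K.\tag{2}$$

Here $\mu$ is the adversary's distribution over $K$ scenarios. The algorithm responds by mixing the offline plans for those scenarios with weights $t$. The theorem says that such mixing is optimal in the worst case, with weights that do not depend on the forecast.

### 4.1 The Consistency-Robustness Frontier

For $R\in(0,1-1/e]$ and $\theta\in[0,1)$, let $g_R=\min\{R,g\}$ and

$$t_\theta=\sup_{0<x\le1}\frac{\theta\,x\,g_R(x)}{x-\theta\phi_R(x)}.$$

**Theorem 4.3.** *The largest consistency of an $R$-robust algorithm is*

$$C^*(R)=\inf_{0\le\theta<1}\ \min_{0\le r\le1}\ \frac{1-\theta R-t_\theta r+\theta r\,g_R(1-t_\theta r)}{1-\theta}.$$

**Corollary 4.4.** *(a) At the largest possible robustness,*

$$C^*(1-1/e)=1-\max_{0<s\le1}\frac{(1-s)(e^s-1-s)}{(e-1)s}=0.9127\ldots$$

*(b) $C^*(R)=1$ for $R\le1/2$, and $C^*(R)\le1-2(R-1/2)^2$ for $R>1/2$.*

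An algorithm achieving $\Gamma$ would be $1$-consistent and $(1-1/e)$-robust. Hence $\Gamma$ is not achievable, which separates general bids from the unweighted case.

### 4.2 The Price of Not Knowing the Share

Let $\alpha^*$ be the largest $\alpha$ for which $\alpha\Gamma$ is achievable. By Theorem 4.1 and compactness of $P$, this maximum exists and Algorithm 1 attains it.

**Theorem 4.5.** $0.93\le\alpha^*<0.952$.

## 5. Measuring Accuracy by Stand-Alone Value

Kumar et al. (2019) measure a forecast by $\mathrm{OPT}(S)/\mathrm{OPT}$. This quantity equals the share in unweighted matching, but it can be larger with general bids. Let $H(x,y)=x+(1-y)g(x)$. For $t\in[0,1]$, put

$$a(t)=\min_{y\in[0,1]}H(ty,y),\qquad b(t)=\min_{y\in[0,1]}H(1-t+ty,y).$$

**Theorem 5.1.** *For $\eta\in(0,1)$, the optimal ratio on instances with $\mathrm{OPT}(S)\ge\eta\,\mathrm{OPT}$ is*

$$\Lambda(\eta)=\max_{t\in[0,1]}\big\{(1-\eta)a(t)+\eta b(t)\big\}.$$

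*Moreover, $\Lambda(\eta)=\eta$ if and only if $\eta\ge4/5$.*

Ignoring all spikes gives ratio $\eta$. In the unweighted case one can always do better, since $\Gamma(\eta)>\eta$.

## 6. Connecting with Stochastic Forecasts and Indivisible Items

In the original formulation of Esfandiari et al. (2015), the forecast traffic consists of $f$ independent draws from a known distribution $p$ on $n$ item types. Allocations, including the benchmark, are integral. The share $\lambda$ is the benchmark's expected revenue from drawn items divided by $\mathbb E[\mathrm{OPT}]$, with ties among optima broken in favor of drawn items. We allow the spikes to depend on the draws, but not on the algorithm's coins.

That formulation assumes small bids and a long input. We quantify this by calling an instance *$\varepsilon$-fine* if all bids satisfy $v_{ij}\le\varepsilon^3w_j$ and all types satisfy $fp_\tau\ge2\varepsilon^{-2}\ln(n/\varepsilon)$.

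**Theorem 6.1.** *(a) If $c$ is achievable and $\varepsilon\le1/10$, then some integral algorithm satisfies $\mathbb E[\mathrm{ALG}]\ge(c(\lambda)-8\varepsilon)\,\mathbb E[\mathrm{OPT}]$ on all $\varepsilon$-fine instances.*

*(b) If $c$ is continuous and not achievable, then there is $\gamma>0$ such that, for every $\varepsilon>0$, no algorithm has ratio $c(\lambda)-\gamma$ on all $\varepsilon$-fine instances.*

## 7. Conclusion

Reserving budget and then water-filling achieves every achievable profile in the traffic-spike model. General bids cost nothing at any single share, but they force a trade-off across shares. We have not found a closed form for $\alpha^*$, although Algorithm 1 attains it. Our results also leave open the frontier when forecast items may fail to arrive.

## References

- Buchbinder, N., Jain, K., and Naor, J. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.
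- Choo, D., Jin, B., and Shin, Y. Learning-augmented online bipartite fractional matching. arXiv:2505.19252, 2025.
- Elenter, A., Angelopoulos, S., Dürr, C., and Lefki, Y. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. *NeurIPS*, 2024.
- Esfandiari, H., Korula, N., and Mirrokni, V. Online allocation with traffic spikes: Mixing adversarial and stochastic models. *EC*, 2015. arXiv:1711.05764.
- Feng, Y. and Niazadeh, R. Batching and optimal multistage bipartite allocations. *Management Science*, 2025.
- Hwang, D., Jaillet, P., and Manshadi, V. Online resource allocation under partially predictable demand. *Operations Research*, 2021.
- Jin, B. and Ma, W. Online bipartite matching with advice: Tight robustness-consistency tradeoffs for the two-stage model. *NeurIPS*, 2022.
- Karp, R., Vazirani, U., and Vazirani, V. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
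- Kumar, R., Purohit, M., Schild, A., Svitkina, Z., and Vee, E. Semi-online bipartite matching. *ITCS*, 2019. arXiv:1812.00134.
- Lindermayr, A., Megow, N., and Paul, L. Consistency-robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837, 2026.
- Lykouris, T. and Vassilvitskii, S. Competitive caching with machine learned advice. *ICML*, 2018.
- Mahdian, M., Nazerzadeh, H., and Saberi, A. Allocating online advertisement space with unreliable estimates. *EC*, 2007.
- Mehta, A., Saberi, A., Vazirani, U., and Vazirani, V. AdWords and generalized online matching. *JACM*, 2007.
- Mirrokni, V., Oveis Gharan, S., and Zadimoghaddam, M. Simultaneous approximations for adversarial and stochastic online budgeted allocation. *SODA*, 2012.
- Panigrahi, D. and Zhang, I. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136, 2026.
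- Purohit, M., Svitkina, Z., and Kumar, R. Improving online algorithms via ML predictions. *NeurIPS*, 2018.
- Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- Spaeh, F. and Ene, A. Online ad allocation with predictions. *NeurIPS*, 2023.

## A. Appendix

### A.1 Related Work

**Online allocation.** Concave regularization of a known batch of items appears in Esfandiari et al. (2015) and Feng and Niazadeh (2025). Hwang et al. (2021) study another model of partly predictable demand, with one resource. Panigrahi and Zhang (2026) show that $1-1/e$ is unattainable for arbitrary indivisible bids, so Section 6 needs a restriction on the bids.

**Allocation with predictions.** Mahdian et al. (2007), Spaeh and Ene (2023) and Choo et al. (2025) take a suggested assignment as advice. Jin and Ma (2022) and Lindermayr et al. (2026) do so for arrivals in stages. These works, like Mirrokni et al. (2012), require robustness on arbitrary inputs. Our inputs always contain the forecast, so the numerical trade-offs are not comparable. Prescribing a whole performance profile follows Elenter et al. (2024), who study one-way trading.

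### A.2 Proofs

#### A.2.1 Proof of Lemma 2.1

The items handled in Step 3 form a copy of $T$. Let $h$ be the final levels. Bidder $j$ spends $w_jh_j\le w_j$ in total, so the allocation is feasible.

Consider an item $i$ in Step 3, and let $M_i=\max_jv_{ij}g(h_j')$. If $M_i>0$, then any maximizer has $h'_j<1$. Optimality of $y$ then forces the whole item onto maximizers. So in all cases $\sum_jy_jv_{ij}g(h'_j)=M_i$.

Since $g$ is decreasing, the objective value in Step 3 is at least $M_i$, and $M_i\ge\max_jv_{ij}g(h_j)$. Summing over items and comparing with the allocation that has fill vector $\rho$ gives

$$\sum_jw_j\int_{x_j}^{h_j}g\ \ge\ \sum_jw_j\rho_jg(h_j).$$

We have $h_j-x_j=\int_{x_j}^{h_j}g+g(x_j)-g(h_j)$. Hence the revenue from Step 3 is at least

$$\sum_jw_j\big(\rho_jg(h_j)+g(x_j)-g(h_j)\big)\ \ge\ \sum_jw_j\rho_jg(x_j).\tag{3}$$

The plan earns a further $w\cdot x$. ∎

#### A.2.2 Proof of Lemma 3.1

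Replace bidder $j$ by $N$ copies, each with budget $w_j/N$ and the same bids on $S$. Send $S$ first. Let $x_j$ be the expected average fill of the copies of $j$ at that point. By convexity, $x\in P$.

For each $j$ in turn, order its copies independently and uniformly at random as $\pi_1,\dots,\pi_N$. Put $n=\lfloor\rho_jN\rfloor$. For $k=n,n-1,\dots,1$, send a spike with bid $w_j/N$ for $\pi_1,\dots,\pi_k$ and zero elsewhere. If $\rho_jN>n$, finish with a spike that has bid $(\rho_jN-n)w_j/N$ for $\pi_{n+1}$ only.

Measure revenue from these copies in units of $w_j/N$. When spike $k$ is allocated, the order of $\pi_1,\dots,\pi_k$ is uniform given all that the algorithm has seen. So $\pi_i$ receives at most $\sum_{k=i}^n1/k$ in expectation. For $i\ge2$, this sum is at most $\ln\frac n{i-1}$.

The expected budget of $\pi_i$ left after $S$ is $1-x_j$, which is a second bound on what it receives. Allowing one unit each for $\pi_1$ and $\pi_{n+1}$, the expected spike revenue is at most

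$$2+\int_0^n\min\{1-x_j,\ln(n/s)\}\,ds=2+n\,g(x_j).$$

Sum over $j$, and fix orderings on which the algorithm's expected revenue is at most its average. This proves (a).

For (b), give spike $k$ to $\pi_k$ and the extra spike to $\pi_{n+1}$. The copies of $j$ retain total budget $w_j(1-\rho_j)\ge w_j\beta_j$, so an allocation of $S$ with fill vector $\beta$ can be spread among them. This gives the bound on $\mathrm{OPT}$. No allocation earns more than $w\cdot\rho$ from spikes, so $\lambda\ge1-w\cdot\rho/\mathrm{OPT}$, which gives the bound on the share. Part (c) is immediate. ∎

#### A.2.3 Proof of Lemma 3.3

Let $(\beta,\rho)$ come from an optimal allocation of share $\lambda$. First-order optimality of $x$ gives $\sum_jw_j\psi(x_j)(\beta_j-x_j)\le0$. Therefore

$$V(x,\rho)\ge\sum_jw_j\big[x_j+\rho_jg(x_j)+\kappa\psi(x_j)(\beta_j-x_j)\big].$$

The bracket is affine in $(\beta_j,\rho_j)$, which lies in the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. Its values at these vertices are $x_j(1-\kappa\psi(x_j))\ge0$, $B(x_j)\ge b$ and $A(x_j)\ge a$. So the bracket is at least $b\beta_j+a\rho_j$. Lemma 2.1 completes the proof. ∎

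#### A.2.4 Proof of Theorem 3.4

For $\ell=1$, take $\kappa=1$ in Lemma 3.3 to get $a=0$ and $b=1$, as required.

Let $\ell<1$ and $\psi=\psi_\ell$. The two branches agree at $\ell$, because $(b_\ell-\ell)/(1-\ell)=\Gamma(\ell)$. The function $\psi$ is positive and decreasing, with $\psi(0)=1$.

On $[\ell,1]$, the function $k(s)=\Gamma(s)/\psi(s)$ is strictly increasing, with $k(\ell)=b_\ell<1<k(1)$. So $u(\ell)$ is well defined, and $\kappa:=k(\sigma)$ lies in $[b_\ell,1]$.

For $s>\ell$, we have $\psi'=-\psi e^{s-1}/\Gamma$. Using $\Gamma+(1-s)e^{s-1}=1$ and $\Gamma-se^{s-1}=g$, we obtain

$$B'(s)=1-\frac{k(\sigma)}{k(s)},\qquad A'(s)=g(s)\Big(1-\frac{k(\sigma)}{k(s)}\Big).$$

For $s<\ell$, we have $B'(s)=1-\kappa/b_\ell\le0$ and

$$A'(s)=g(s)-\frac\kappa{b_\ell}\Big(1-\frac{1-b_\ell}{(1-s)^2}\Big)\le0.$$

The last step uses $1-b_\ell\le(1-s)^2e^{s-1}$, which holds because the right side decreases in $s$.

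Thus $A$ and $B$ are both minimized at $\sigma$, and

$$a=\sigma+g(\sigma)-\sigma\Gamma(\sigma),\qquad b=\sigma+(1-\sigma)\Gamma(\sigma).$$

These satisfy $(1-\sigma)a+\sigma b=\Gamma(\sigma)$ and $b-a=\Gamma'(\sigma)$, which proves the first claim. For the second, take $\sigma$ nearest to $\lambda$ and use $\Gamma''(s)=(1+s)e^{s-1}\le2$. ∎

#### A.2.5 Two Structural Lemmas

**Lemma A.1 (Knapsack forecasts).** *Fix budgets $w$, points $\beta^1,\dots,\beta^K\in[0,1]^m$ and $\varepsilon>0$. Let $F:\mathbb R^m\to\mathbb R$ be concave, with all supergradients nonnegative on $[0,1]^m$. There is a single-item forecast whose polytope $P'$ contains every $\beta^k$ and satisfies*

$$\max_{P'}F\le\max_{\operatorname{conv}\{\beta^k\}}F+\varepsilon.$$

*Proof.* Let $x^*$ maximize $F$ on the convex hull. By optimality, some supergradient $q\ge0$ at $x^*$ satisfies $q\cdot\beta^k\le q\cdot x^*$ for all $k$. Let the item have bids

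$$v_j=\frac{w_j(q\cdot x^*+\varepsilon)}{q_j+\varepsilon/m}.$$

Filling bidder $j$ to level $x_j$ uses a fraction $w_jx_j/v_j$ of the item. Hence

$$P'=\Big\{x\in[0,1]^m:\ \sum_j(q_j+\varepsilon/m)x_j\le q\cdot x^*+\varepsilon\Big\}.$$

This set contains each $\beta^k$. For $x\in P'$, concavity gives $F(x)\le F(x^*)+q\cdot(x-x^*)\le F(x^*)+\varepsilon$. ∎

**Lemma A.2 (Mixing).** *Let $L:\mathbb R\times[0,1]^K\to\mathbb R$ be continuous and affine in its second argument. Suppose it is concave in its first argument, with nonnegative supergradients on $[0,1]$. The following are equivalent.*

*(i) For every forecast, some $x\in P$ satisfies $\sum_jw_jL\big(x_j,(\beta_j^1,\dots,\beta_j^K)\big)\ge0$ for all $\beta^1,\dots,\beta^K\in P$.*

*(ii) Some $t\in\Delta_K$ satisfies $L(t\cdot y,y)\ge0$ for all $y\in[0,1]^K$.*

*Proof.* Assume (ii). Given $\beta^1,\dots,\beta^K\in P$, the point $x=\sum_kt_k\beta^k$ lies in $P$ and makes every summand nonnegative. The sum is concave in $x$ and affine in $(\beta^k)_k$, so the minimax theorem gives (i).

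Now assume (ii) fails. The relatively open sets $\{t:L(t\cdot y,y)<0\}$ cover $\Delta_K$. Take a finite subcover, indexed by $y^{(1)},\dots,y^{(m)}$. By the minimax theorem, there is $w\in\Delta_m$ with

$$\max_{t\in\Delta_K}\sum_jw_jL(t\cdot y^{(j)},y^{(j)})<0.$$

Discard the indices with $w_j=0$ and use $w$ as budgets. Set $\beta_j^k=y_k^{(j)}$ and $F(x)=\sum_jw_jL(x_j,y^{(j)})$. For small $\varepsilon$, Lemma A.1 gives a forecast whose polytope contains all $\beta^k$ and on which $F<0$. So (i) fails. ∎

#### A.2.6 Proof of Theorem 4.1

*(1 ⇒ 2).* Fix a forecast, and let $x^N$ be the point given by Lemma 3.1. By parts (a) and (b) and monotonicity of $c$, this point satisfies every constraint of (1) up to $2W/N$. Any limit point of $(x^N)$ therefore solves (1).

*(2 ⇒ 3).* Suppose (1) is infeasible for some forecast. Each constraint is violated on a relatively open subset of the compact set $P$. So finitely many pairs $(\beta^k,\rho^k)$, with right sides $r_k$, are already infeasible.

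By the minimax theorem, there is a probability vector $\mu$ such that $F(x)=\sum_k\mu_k(V(x,\rho^k)-r_k)$ has negative maximum on $P$. Lemma A.1 gives a single-item forecast for which these pairs remain feasible and $F$ remains negative. Program (1) is infeasible for that forecast.

*(3 ⇒ 1).* Apply (1) and Lemma 2.1 to an optimal allocation of largest share. ∎

#### A.2.7 Proof of Theorem 4.2

Minimizing coordinate by coordinate gives

$$\min_{0\le\rho\le\mathbf 1-\beta}\big\{V(x,\rho)-b\,w\cdot\beta-a\,w\cdot\rho\big\}=\sum_jw_jL_{a,b}(x_j,\beta_j).\tag{4}$$

Let $F_k(x)=\min_{\beta\in P}\sum_jw_jL_{a_k,b_k}(x_j,\beta_j)$, a continuous concave function. By (4), program (1) asks that $F_k(x)\ge0$ for all $k$. By the minimax theorem, this is feasible exactly when $\max_{x\in P}\sum_k\mu_kF_k(x)\ge0$ for every $\mu\in\Delta_K$.

For fixed $\mu$, this inequality holds for all forecasts exactly when statement (i) of Lemma A.2 holds for $L(x,y)=\sum_k\mu_kL_{a_k,b_k}(x,y_k)$. The lemma applies because $\phi_a$ is convex, with subgradients in $[0,e^{x-1}]$. Its statement (ii) is (2), and Theorem 4.1 finishes the proof. ∎

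#### A.2.8 Proof of Theorem 4.3

A $C$-consistent, $R$-robust algorithm exists if and only if the profile $\max\{R,C\lambda\}$ is achievable. The "if" direction is immediate. For the other direction, take a limit point in Lemma 3.1. This gives $x\in P$ with $V(x,\rho)\ge R\,w\cdot(\beta+\rho)$ for all feasible pairs, and $w\cdot x\ge C\,\mathrm{OPT}(S)$. Since $V(x,\rho)\ge w\cdot x$, this point solves (1).

Apply Theorem 4.2 with weight $\theta$ on $(a,b)=(R,R)$ and weight $1-\theta$ on $(0,C)$. Note that $\phi_R=R-g_R$, and that $\phi_0=0$ on $[0,1]$. For each $\theta$, we need $t\in[0,1]$ such that

$$x-\theta R+\theta(1-y)g_R(x)\ge(1-\theta)Cz,\qquad\text{where }x=ty+(1-t)z,$$

for all $y,z\in[0,1]$. The difference of the two sides is concave in $z$, so only $z=0$ and $z=1$ matter. With $r=1-y$, these two cases read

$$ty-\theta R+\theta(1-y)g_R(ty)\ge0,\tag{5}$$

$$1-\theta R-tr+\theta r\,g_R(1-tr)\ge(1-\theta)C.\tag{6}$$

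Since $\Gamma\ge R$, we have $y-R+(1-y)g_R(y)\ge0$. So $t=1$ works when $\theta=1$, and $t=1$ satisfies (5) for every $\theta$.

For $\theta<1$, we claim that (5) holds for all $y$ exactly when $t\ge t_\theta$. This is clear for $\theta=0$, so let $\theta>0$. Each of the two conditions implies $t\ge\theta R$, by taking $y=1$ in (5) and $x\to0$ in the definition of $t_\theta$.

At $y=0$, (5) is an equality. For $x=ty\in(0,t]$, it says

$$x-\theta\phi_R(x)-\theta xg_R(x)/t\ge0.$$

For $x>t$ this inequality is automatic, because $g_R\le R$ makes its left side at least $x(1-\theta R/t)$. Finally, $\phi_R(x)\le(e^x-1)/e<x$ on $(0,1]$, so we may rearrange it to $t\ge\theta xg_R(x)/(x-\theta\phi_R(x))$. This proves the claim, and it also shows that $t_\theta\le1$.

The left side of (6) is nonincreasing in $t$, since $g_R$ is $1$-Lipschitz on $[0,1]$. So the best choice is $t=t_\theta$, and the formula follows. ∎

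#### A.2.9 Proof of Corollary 4.4

*(a)* Here $R=1-1/e$, $g_R=g$ and $\phi_R(x)=(e^x-1)/e$. Condition (5) becomes

$$ty\ge\theta Ry+\theta(1-y)(e^{ty}-1)/e.$$

Letting $y\to0$ shows that $t\ge\theta(R+t/e)$ is necessary. It is also sufficient, because $(1-y)(e^{ty}-1)\le(1-ty)(e^{ty}-1)\le ty$. So $t=t_\theta$ satisfies $\theta=t/(R+t/e)$, and $t$ ranges over $[0,1)$.

The derivative in $r$ of the left side of (6) is

$$-t+\theta\big(1-(1-tr)e^{-tr}\big)\le-t+\theta\big(1-(1-t)/e\big)=0.$$

Hence the minimum is at $r=1$, and

$$1-C^*=\sup_{0\le t<1}\frac{t-\theta(2-R-e^{-t})}{1-\theta}=\sup_{0\le t<1}\frac{t\,(e^{1-t}-2+t)}{(e-1)(1-t)}.$$

Substitute $s=1-t$ to get the stated formula. The function $(1-s)(e^s-1-s)/s=s/2-s^2/3-s^3/8-\cdots$ is concave. Its maximum is $0.1499\ldots$, near $s=0.545$.

*(b)* Use Lemma 3.3 with $\psi\equiv1$. The choices $\kappa=1$ and $\kappa=1/2$ give $(a,b)=(0,1)$ and $(1/2,1/2)$. So $C^*(R)=1$ for $R\le1/2$.

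For $d=R-1/2>0$, take $\theta=d/R$ and $r=1$. We have $t_\theta\ge d$ and $g_R(1-d)\le d$, and the left side of (6) is nonincreasing in $t$. Therefore

$$C^*(R)\le\frac{1-2d+\theta d}{1-\theta}=1-2d^2.\qquad∎$$

#### A.2.10 Proof of Theorem 4.5

*Hardness.* Take two bidders with budgets $(1,0.78)$ and one forecast item with bids $(1,0.78)$. Suppose (1) is feasible for $c=0.952\,\Gamma$. By monotonicity of $V$, we may assume $x=(1-q,q)$.

The pair $\beta=(1,0)$, $\rho=0$ requires $1-0.22q\ge0.952$, so $q\le0.2182$. The pair $\beta=(0,1)$, $\rho=(1,0)$ requires

$$2-0.22q-e^{-q}\ge0.952\,(1.78-e^{-1/1.78})>1.151.$$

The left side is increasing in $q$ and is below $1.149$ at $q=0.2182$. This is a contradiction.

*Algorithm.* Apply Lemma 3.3 with $\kappa\in\{0.68,1\}$ and

$$\psi(s)=\max\Big\{1-\frac{8s}{17(1-s)},\ 1-\frac{0.07}{1-s},\ 0\Big\},\qquad\psi(1)=0.$$

The first term gives $B\ge0.68$ for $\kappa=0.68$. The second gives $B\ge0.93$ for $\kappa=1$. We show that $A\ge0.59$ and $A\ge0.42$ respectively, according to which term attains the maximum.

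- *First term.* Then $s\le0.15$, and $A(s)\ge g(s)+(1-\kappa)s$. This function is concave, so its endpoint values give $A>0.62$ and $A>0.57$ respectively.
- *Second term.* With $q=1-s$, we have $A=1-e^{-q}+(1-\kappa)(1-q)+0.07\kappa(1/q-1)$. Its derivative in $q$ has the sign of $q^2(e^{-q}-1+\kappa)-0.07\kappa$. The product $q^2(e^{-q}-1+\kappa)$ is log-concave, vanishes at $0$, and exceeds $0.07\kappa$ at $1$. So the sign changes exactly once. It does so in $[0.35,0.36]$ for $\kappa=0.68$, and in $[0.30,0.31]$ for $\kappa=1$. On these intervals the derivative has absolute value below $0.05$. The values at $q=0.35$ and $q=0.31$ exceed $0.5917$ and $0.4223$ respectively, which gives the claim.
- *Third term.* Then $A(s)=s+g(s)\ge1-1/e$.

So RB$[\psi]$ has ratio at least $\max\{0.59+0.09\lambda,\ 0.42+0.51\lambda\}$. The two lines cross at $\lambda=17/42$, with value above $0.626$, while $0.93\,\Gamma(17/42)<0.625$. Also $0.93\,\Gamma(0)<0.59$ and $0.93\,\Gamma(1)=0.93$. Convexity of $\Gamma$ gives the bound for all $\lambda$. ∎

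#### A.2.11 Proof of Theorem 5.1

*Algorithm.* Fix $t$ and write $a=a(t)$, $b=b(t)$. We use three facts.

- $a\le H(t,1)=t$.
- $a\le H(0,0)=1-1/e\le b$, because $H(1-t+ty,y)\ge H(y,y)=\Gamma(y)$.
- $b\le1-t+a$, because $H(1-t+ty,y)\le1-t+H(ty,y)$.

Consider

$$L(x,(y,z))=L_{a,a}(x,y)-(b-a)z=\min\{H(x,y),\,x+(1-y)a\}-a-(b-a)z$$

at $x=ty+(1-t)z$. This expression is concave in $z$. At $z=0$, both terms of the minimum are at least $a$. At $z=1$, the first term is at least $b$, and the second is at least $1-t+a\ge b$. So statement (ii) of Lemma A.2 holds.

By statement (i), identity (4) and Lemma 2.1, some reservation earns at least $a\,\mathrm{OPT}+(b-a)\,\mathrm{OPT}(S)$. Optimizing $t$ gives ratio $\Lambda(\eta)$.

*Hardness.* Let

$$\Phi(t,\beta)=\eta H(1-t+t\beta_1,\beta_1)+(1-\eta)H(t\beta_2,\beta_2).$$

This function is concave in $t$. It is convex in $\beta$, because $y\mapsto H(x_0+ty,y)$ has second derivative $t(2-t(1-y))e^{x_0+ty-1}\ge0$. By the minimax theorem, some $\beta\in[0,1]^2$ has $\max_t\Phi(t,\beta)=\Lambda(\eta)$.

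Set $w=(\eta,1-\eta)$, $z=(1,0)$ and $\rho=\mathbf 1-\beta$. Then $\Phi(t,\beta)=V((1-t)z+t\beta,\rho)$. Lemma A.1 gives a forecast whose polytope contains $z$ and $\beta$, and on which $V(\cdot,\rho)\le\Lambda(\eta)+\varepsilon$.

Lemma 3.1 now gives an instance with $\mathrm{OPT}=1$, $\mathrm{OPT}(S)\ge\eta$ and $\mathbb E[\mathrm{ALG}]\le\Lambda(\eta)+\varepsilon+2/N$. Let $\varepsilon\to0$ and $N\to\infty$.

*Threshold.* Taking $t=0$ shows that $\Lambda(\eta)\ge\eta$. Taking $y=1/2$ gives $b(t)\le1-t/4$. Together with $a(t)\le t$, this yields $\Lambda(\eta)\le\eta$ for $\eta\ge4/5$.

Conversely, $a(t)=t$ whenever $g(t)\ge t$, which holds for small $t$. The bound $1-e^{-q}\ge q-q^2/2$ gives $b(t)\ge1-t/4-t^2/2$. So for $\eta<4/5$, a small $t>0$ gives a value above $\eta$. ∎

#### A.2.12 Proof of Theorem 6.1

*(a)* We first reduce to fractional allocations by standard independent rounding. Independently for each item $i$, propose bidder $j$ with probability $(1-2\varepsilon)y_{ij}$, and accept if the bid fits.

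The other bids proposed to $j$ have total mean at most $(1-2\varepsilon)w_j$ and variance at most $\varepsilon^3w_j^2$. By Chebyshev's inequality, their total exceeds $(1-\varepsilon)w_j$ with probability at most $\varepsilon$. Otherwise the bid fits. So rounding retains at least a $1-3\varepsilon$ fraction of the revenue in expectation.

Following Esfandiari et al. (2015), we plan for the expected instance $\bar S$. It has one item per type $\tau$, with bids multiplied by $fp_\tau$. Let $x$ solve (1) for $\bar S$, and put $Q=\mathrm{OPT}(\bar S)$.

Reserve the first $n_\tau=\lceil(1-\varepsilon)fp_\tau\rceil\le fp_\tau$ arrivals of each type $\tau$. Allocate each of them by the plan, scaled by $(1-\varepsilon)fp_\tau/n_\tau$. Send all other items to Step 3, starting from levels $x$.

Let $(\beta,\rho)$ be the random fill vectors of the benchmark. Assigning item $\tau$ of $\bar S$ in proportion to the expected assignments of drawn type-$\tau$ items shows that $(\mathbb E\beta,\mathbb E\rho)$ is a feasible pair for $\bar S$. Its share is $\lambda$. Since $V$ is affine in $\rho$, program (1) gives $\mathbb E[V(x,\rho)]\ge c(\lambda)\,\mathbb E[\mathrm{OPT}]$.

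By the Chernoff bound, with probability at least $1-\varepsilon$ every type $\tau$ is drawn at least $n_\tau$ times. There are two cases.

- On this event, the plan earns $(1-\varepsilon)\,w\cdot x$, and the items in Step 3 contain a copy of $T$. By (3), the revenue is at least $(1-\varepsilon)V(x,\rho)$.
- Off this event, we lose at most $w\cdot x\le Q$ from the plan. The reserved spikes are worth at most $Q$ to the benchmark, since $n_\tau\le fp_\tau$. By (3), the revenue is at least $V(x,\rho)-2Q$.

On the good event, the fractional optimum is at least $(1-\varepsilon)Q$. By the rounding bound, $\mathbb E[\mathrm{OPT}]\ge(1-\varepsilon)^2(1-3\varepsilon)Q\ge Q/2$. So the expected fractional revenue is at least $(c(\lambda)-5\varepsilon)\,\mathbb E[\mathrm{OPT}]$, and rounding gives (a).

*(b)* By the proof of Theorem 4.1, there are a single-item forecast, finitely many feasible pairs, and $\xi>0$ such that every $x\in P$ violates one of their constraints by at least $\xi$. Choose $N$ with $2W/N\le\xi/3$. The construction in Lemma 3.1 then uses finitely many instances.

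Cut every item in these instances into $M$ identical consecutive pieces. The forecast becomes $M$ draws from a point mass, and the instances are $\varepsilon$-fine for large $M$. An algorithm for the pieces defines a randomized fractional algorithm for the uncut items. So for one of the pairs $(\beta,\rho)$, its revenue falls short of the right side of (1) by at least $2\xi/3$.

As $M\to\infty$, the integral optimum is at least $w\cdot(\beta+\rho)-o(1)$, while spikes contribute at most $w\cdot\rho$. Since $c$ is continuous and nondecreasing, $c(\lambda)\,\mathrm{OPT}$ is at least the right side of (1) minus $\xi/3$ for large $M$. As $\mathrm{OPT}\le W$, the claim holds with $\gamma=\xi/(4W)$. ∎
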